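# A null method for the identification of a module in a dynamical network with logarithmic leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much energy must leak into the other nodes of a dynamical network when one module is identified by exciting its input node, and only the out-neighbours of that node are known. We consider stable rational networks with Gaussian noise, under two nonsingularity conditions, with a bounded signal at the input node. For a root mean square error $\varepsilon$, an experiment fixed in advance leaks an energy at least of order $\varepsilon^{-2}$ in the worst case over nearby networks. We present an adaptive experiment whose leakage is of order $\log\varepsilon^{-2}$ and which needs a model for the desired module only. If this module is strictly proper with an even number $p$ of parameters, the smallest worst-case leakage among experiments that measure the out-neighbours is asymptotic to $p\lambda_*\log\varepsilon^{-2}$, where $\lambda_*$ is the minimum over frequency of an explicit noise spectrum. For odd $p$ the constant lies between $p\lambda_*$ and $(p+1)\lambda_*$. The excited and measured nodes are those of a method of Gevers, Bazanella and da Silva, and in general none of them can be spared.

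## 1. Introduction

This paper deals with the disturbance that the identification of one module $G_{ji}$ causes in a dynamical network. A signal applied at node $i$ travels along every path that leaves $i$, so nodes unrelated to the module share the cost of the experiment.

Most work on single module identification concerns the choice of signals that give consistency or identifiability (Van den Hof et al., 2013; Shi et al., 2023). Gevers, Bazanella and da Silva (2018) showed that local knowledge is enough: one may excite node $i$ and its out-neighbours, and measure the out-neighbours. They also gave a dual method based on the in-neighbours of $j$, and recommended whichever involves fewer transfer functions.

The perturbation caused by an experiment is the subject of least costly identification (Bombois et al., 2006). Morelli et al. (2019) applied it to one module in a network of locally controlled systems, and reduced the propagation of the excitation with a variant of the stealth configuration of Potters et al. (2014). These designs are computed before the experiment. They optimize the coefficient of a cost that grows in proportion to the information required.

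We ask instead about the order of growth of this cost:

- how much energy must reach the nodes other than $i$ for an accuracy $\varepsilon$?
- can this minimum be attained with local knowledge of the topology?
- which actuators and sensors does this require?

Under the assumptions of Section 2, and with the out-neighbours measured, the local minimax answer to the first question is of order $\log\varepsilon^{-2}$. We find the exact constant when the module has an even number of parameters, as a general strictly proper module of given order does. A local experiment with suitable frequencies approaches this constant. It uses exactly the nodes of the out-neighbour method, whereas the nodes of the dual method generically force a leakage of order $\varepsilon^{-2}$.

Several ingredients are classical. Adjusting a second source to null a response is a standard circuit technique (Middlebrook, 1989), and blockwise cancellation of sinusoids is used in higher harmonic control (Patt et al., 2005). Our update is the stochastic approximation scheme whose logarithmic cost was found by Lai and Robbins (1979); see Wei (1987) for the multivariate case. Logarithmic laws for parametric adaptive regulation are due to Lai (1986) and Lai and Wei (1987). Ziemann and Sandberg (2022) use the van Trees inequality for regret lower bounds. Here the surrounding network has unknown size and order, and the lower bound must cover every bounded, adaptively chosen probing signal. The main new technical step is Lemma 6.3, which shows that no such signal does better, to leading order, than sinusoids near the minimum of a certain noise spectrum.

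Section 2 states the problem, Section 3 recalls the out-neighbour method, and Section 4 gives an example. Section 5 presents the null method and Section 6 proves its optimality. Section 7 shows which resources are necessary, and Section 8 returns to the example.

## 2. Problem statement

The node signals of a network with $L$ nodes obey
$$w=G(q)w+r+v,\qquad\text{that is,}\qquad w=Tr+\bar v,$$
where $G$ has zero diagonal, $q^{-1}$ is the delay operator, $T=(I-G)^{-1}$ and $\bar v=Tv$. Let $N$ be the set of the $d$ out-neighbours of node $i$, with $j$ listed first. Let $g=G_{N,i}$ be the column of modules that leave $i$.

We write $V(\omega)$ for the frequency response of a filter $V$, and $E_l$ for the $l$-th unit vector. For a filter with impulse response $V_t$ we put $\|V\|_\circ=\sum_t(1+t)\|V_t\|$. Spectra are normalized so that unit variance white noise has spectrum 1. The letters $c,C$ denote positive constants.

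**Assumption 1.**

1. The modules are rational, proper and stable, every loop contains a delay, and $T$ is stable.
2. The noise $v$ is zero mean, stationary and Gaussian, with rational spectrum.
3. The matrix $T_{NN}(\omega)$ and the spectrum $\Phi(\omega)$ of $\bar v_N$ are nonsingular for all $\omega$.

**Assumption 2.** $G_{ji}=G(\theta^0)$, where
$$G(\theta)=\frac{B_\theta}{A_\theta}=\frac{b_1q^{-1}+\dots+b_{n_b}q^{-n_b}}{1+a_1q^{-1}+\dots+a_{n_a}q^{-n_a}},\qquad n_b\ge1,$$
and $\theta$ collects the $p=n_a+n_b$ coefficients. The point $\theta^0$ is interior to a known compact set $\Theta$. On $\Theta$, the filter $1/A_\theta$ is stable and the model is not overparametrized: the Sylvester map $\mathcal S_\theta(\dot A,\dot B)=A_\theta\dot B-B_\theta\dot A$ is a bijection from $\mathbb R^p$ to the span of $q^{-1},\dots,q^{-p}$.

We shall use the identity
$$G(\theta')-G(\theta)=\frac{\mathcal S_\theta(\theta'-\theta)}{A_\theta A_{\theta'}}.\tag{1}$$

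An *experiment* has a finite deterministic duration, starts at $t=1$, and returns an estimate $\hat\theta$. It chooses $r(t)$ from the measurements made before $t$, including those at times $t\le 0$, and from an independent random seed. We require $|r_i(t)|\le1$; any other fixed bound reduces to this by scaling. Any node may be excited. Except in Section 7, the measured signal is $w_N$.

Let $z=w-\bar v$ be the deviation caused by the experiment. Fix a set $\mathcal P$ of protected nodes with $N\subseteq\mathcal P\subseteq\{1,\dots,L\}\setminus\{i\}$. The *leakage* is
$$\mathcal L=\sum_{t\ge1}|z_{\mathcal P}(t)|^2 .$$
It includes the transients that follow the end of the experiment.

A user who knows only the local topology must allow for hidden nodes. Let $\delta$ be a stable, strictly proper rational $d$-vector. Replace $g$ by $g+\delta$. Add a hidden node $i'$ with the same incoming modules and the same noise as $i$, and with outgoing modules $-\delta$ into $N$. (If independent noises are wanted, feed $v_i$ to both nodes from one more hidden node.) Then $w_i-w_{i'}=r_i$. The new network is therefore stable, and its original nodes obey
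$$w=Tr+T_{:,N}\,\delta\,r_i+\bar v.\tag{2}$$

Fix an arbitrarily small $\rho>0$. Let $\mathcal U$ be the family of these networks for which $\|\delta\|_\circ\le\rho$ and $G_{ji}+\delta_1=G(\theta)$ for some $\theta\in\Theta$. An experiment has *accuracy* $\varepsilon$ if $\mathbb E|\hat\theta-\theta|^2\le\varepsilon^2$ throughout $\mathcal U$. Our problem is to determine
$$\mathcal L^*(\varepsilon)=\inf_{\text{experiments of accuracy }\varepsilon}\ \sup_{\mathcal U}\ \mathbb E\mathcal L .$$
The infimum includes experiments designed with full knowledge of everything except $\delta$.

## 3. Background – The out-neighbour method

The $i$-th column of $T(I-G)=I$ reads
$$T_{:,i}=E_i+T_{:,N}\,g.\tag{3}$$
The rows in $N$ give the following result.

**Theorem 3.1** (Gevers et al., 2018). *If the nodes $\{i\}\cup N$ receive sufficiently rich excitation and $w_N$ is measured, open-loop identification with full-order models yields consistent estimates of $T_{NN}$ and $T_{N,i}$. Then $\hat T_{NN}^{-1}\hat T_{N,i}$ is a consistent estimate of $g$.*

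Identity (3) has the same form in every row other than $i$. With $F=T_{\mathcal P,N}$, an experiment that excites only $\{i\}\cup N$ produces
$$z_{\mathcal P}=F\,(r_N+g\,r_i).\tag{4}$$
Thus the actuators of Theorem 3.1 can shield all other nodes from $r_i$, and its sensors see any imbalance $r_N+gr_i$. Define
$$Q=F^*F,\qquad S=T_{NN}^{-1}\Phi\,T_{NN}^{-*},\qquad\lambda(\omega)=\operatorname{tr}\big(Q(\omega)S(\omega)\big),\qquad\lambda_*=\min_\omega\lambda(\omega).$$
Both $Q$ and $S$ are uniformly positive definite, and by (2) they are the same throughout $\mathcal U$. If $\mathcal P=N$, then $\lambda=\operatorname{tr}\Phi$ is the total spectrum seen by the sensors in normal operation.

## 4. A motivating case study

Keep only nodes 3, 4 and 5 of the 20-node example of Gevers et al. (2018):
$$G_{34}=-0.3q^{-1}+0.8q^{-2},\quad G_{35}=-0.5q^{-1},\quad G_{43}=q^{-1},\quad G_{54}=0.5q^{-1}.$$
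Let the three noises be independent and white, with unit variance. The desired module is $G_{34}$, so that $p=2$ and $N=\mathcal P=\{3,5\}$. With $\Delta=1+0.3q^{-2}-0.55q^{-3}$, rows 3 and 5 of $T$ are
$$\frac1\Delta\begin{bmatrix}1&-0.3q^{-1}+0.55q^{-2}&-0.5q^{-1}\\0.5q^{-2}&0.5q^{-1}&1+0.3q^{-2}-0.8q^{-3}\end{bmatrix}.$$
Here $1/\Delta$ is stable and $\det T_{NN}=1/\Delta$, so Assumption 1 holds. Adding the squared moduli of the six entries gives, with $x=\cos\omega$,
$$\lambda(\omega)=2+\frac{0.0375+(1+x)(2.4x^2-3.6x+1.65)}{|\Delta(\omega)|^2}>2.\tag{5}$$
Independent unit variance white excitation of the three nodes during $n$ samples therefore has expected leakage above $2n$.

Suppose instead that $r_3=-\hat G_{34}r_4$ and $r_5=-\hat G_{54}r_4$. By (4), the deviation is now proportional to the model error, while the sensitivity of the data to $g$ is unchanged. If the squared error after $t$ samples is of order $1/t$, one may hope for a leakage of order $\log n$. The next section proves this, without knowledge of $T_{NN}$.

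## 5. The null method

**Notations:**

- $\omega_1,\dots,\omega_h$ are distinct frequencies in $(0,\pi)$, with $2h\ge p$, and $T_k=T_{NN}(\omega_k)$.
- $n$ is a large integer, $\Lambda=\log n$, $M=\lceil\Lambda^3\rceil$ and $\ell=\lfloor n/M\rfloor$. Time is cut into blocks of $\ell$ samples.
- A signal has *phasors* $x_1,\dots,x_h$ on a block if it equals $\frac1{h\sqrt\ell}\sum_k\operatorname{Re}(x_ke^{\mathrm i\omega_kt})$ there.
- The *readings* of a block are $y_k=\frac{2h}{\sqrt\ell}\sum_tw_N(t)e^{-\mathrm i\omega_kt}$, summed over the block.
- $s_m^2=\min\{\ell,e^{(m-1)/\Lambda}\}$ and $\tau_m=s_1^2+\dots+s_m^2$. Note that $\tau_M/n\to1$.

A *run* with amplitude $\gamma$ has two parts.

*Calibration.* For $l=1,\dots,d$, use one block with $r_i=0$ and with all phasors of $r_N$ equal to $\gamma E_l$. Take $y_k/\gamma$ as column $l$ of a matrix $\hat T_k$. Put $K_k=\hat T_k^{-1}$ if this inverse exists and has norm at most $\Lambda$, and $K_k=0$ otherwise.

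*Balancing.* Start from $\hat g_{1,k}=0$. In block $m=1,\dots,M$, give $r_i$ the phasors $s_m$ and give $r_N$ the phasors $-s_m\hat g_{m,k}$. If some reading has $|y_{m,k}|>\Lambda^3$, abandon the run. Otherwise put
$$\hat g_{m+1,k}=\hat g_{m,k}+\frac{s_m}{\tau_m}K_ky_{m,k}.\tag{6}$$

The method performs a run with $\gamma=\Lambda^{1/4}$. If this run is abandoned, it performs a second one with $\gamma=\Lambda^2$. If both are abandoned, it sets $\hat g_{M+1,k}=0$. Finally, $\hat\theta\in\Theta$ is a least squares fit of $G(\theta)$, at the $h$ frequencies, to the first entries of the vectors $\hat g_{M+1,k}$.

The method satisfies $|r_i|\le1$ and lasts at most $2(M+d)\ell\sim2n$ samples. It requires knowledge of $N$ and $\Theta$ only.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, and apply the null method. As $n\to\infty$, uniformly on $\mathcal U$,*
$$\mathbb E|\hat\theta-\theta|^2=O(1/n),\qquad\mathbb E\mathcal L\le\Big(2\sum_{k=1}^h\lambda(\omega_k)+o(1)\Big)\log n .$$

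**Proof:** Write $g$ for $g+\delta$, so that (4) holds. The constants below depend on $g$ only through $\|g\|_\circ$, which gives uniformity. Put $\tilde g_{m,k}=g(\omega_k)-\hat g_{m,k}$. Define $\xi_k=\gamma E_l$ on a calibration block and $\xi_k=s_m\tilde g_{m,k}$ on a balancing block.

*Step 1: transients.* A jump $x$ in a phasor at the input of a stable filter $V$ creates a transient of 1-norm at most $\|V\|_\circ|x|/\sqrt\ell$. The phasors of $r_i$ have total variation $O(\sqrt\ell)$. Apply this first to $g$ and then to $F$ in (4). It follows that $z_{\mathcal P}$ is the signal with phasors $F(\omega_k)\xi_k$, plus a remainder of 1-norm at most
$$C\Big(1+\ell^{-1/2}\sum_{\text{blocks}}\sum_k|\xi_k|\Big).\tag{7}$$
By (6), $|\hat g_{m,k}|\le M\Lambda^4$ always, so $|\xi_k|\le\sqrt\ell\,\Lambda^{O(1)}$ and $\mathcal L\le n\Lambda^{O(1)}$. Cross terms between different frequencies are bounded geometric sums. Hence, on every block,
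$$y_k=T_k\xi_k+\nu_k+\nu_k',\qquad|\nu'_k|\le n^{-1/3},\tag{8}$$
where $\nu_k$ is the reading of the noise $\bar v_N$. The autocovariance of $\bar v_N$ decays exponentially. Thus $\nu_k$ is Gaussian with $\mathbb E\nu_k\nu_k^*=4h^2\Phi(\omega_k)+O(1/\ell)$, and its covariances between different blocks are $O(1/\ell)$.

*Step 2: arbitrary calibration.* Let $\mathcal A$ be the event that $|\nu_k|\le\Lambda$ for all $k$ on all $2(M+d)$ blocks. Its complement has probability at most $CMe^{-c\Lambda^2}$. By Step 1, the complement contributes $o(1)$ to $\mathbb E\mathcal L$ and to $n\mathbb E|\tilde g_{M+1,k}|^2$.

On $\mathcal A$, suppose that a run survives balancing block $m$. Then (8) gives $s_m|\tilde g_{m,k}|\le C\Lambda^3$, and (6) gives $s_m|\tilde g_{m+1,k}|\le C\Lambda^4$. Since $s_1=1$ and $s_{m+1}\le2s_m$, every executed block has $|\xi_k|\le C\Lambda^4$. So (7) is $O(1)$ on $\mathcal A$, and
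$$\sqrt{\mathcal L}\le\Big(\frac1{2h^2}\sum_{\text{blocks}}\sum_k|F(\omega_k)\xi_k|^2\Big)^{1/2}+C.\tag{9}$$
In particular, on $\mathcal A$ we have $\mathcal L\le C\Lambda^{11}$, and a completed run has $n|\tilde g_{M+1,k}|^2\le C\Lambda^{11}$.

*Step 3: good calibration.* Call a run *good* if $R_k=I-K_kT_k$ has norm at most $\Lambda^{-1/8}$ for every $k$. By (8), this holds when the calibration noises are below $c\gamma\Lambda^{-1/8}$. The first run is thus good except with probability $Ce^{-c\Lambda^{1/4}}$. On $\mathcal A$, a second run is always good.

Drop the index $k$. Multiply the error recursion given by (6) and (8) by $\tau_m$, and sum:
$$\tau_m\tilde g_{m+1}=R\sum_{l\le m}s_l^2\tilde g_l-K\sum_{l\le m}s_l(\nu_l+\nu_l').$$
Put $\chi_m=\tau_m^{-1/2}\sum_{l\le m}s_l\nu_l$, and let $\mu=\max_m\sqrt{\tau_m}\,|\tilde g_m|$ over the executed blocks. We have
$$\sum_{l\le m}\frac{s_l^2}{\sqrt{\tau_l}}\le2\sqrt{\tau_m},\qquad\sum_{l\le m}s_l\le\sqrt{M\tau_m},\qquad\tau_{m+1}\le4\tau_m.$$
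In a good run, the triangle inequality therefore gives
$$\big|\sqrt{\tau_m}\,\tilde g_{m+1}+K\chi_m\big|\le2\Lambda^{-1/8}\mu+o(1),\qquad\text{whence}\qquad\mu\le C\big(1+\max_m|\chi_m|\big).\tag{10}$$
On $\mathcal A$ we have $|\chi_m|\le\sqrt M\Lambda$, so all balancing readings are $O(\Lambda^{5/2})$. A good run is therefore never abandoned on $\mathcal A$, and on $\mathcal A$ one of the two runs is completed.

Let $\mathcal B$ be the event that $\mathcal A$ holds and the first run is good. Since $\Lambda^{11}e^{-c\Lambda^{1/4}}\to0$, Step 2 shows that $\mathcal A\setminus\mathcal B$ also contributes $o(1)$.

*Step 4: the main term.* By Minkowski's inequality, (10) remains valid when every modulus, including the one in the definition of $\mu$, is replaced by the seminorm $(\mathbb E1_{\mathcal B}|\cdot|^2)^{1/2}$. By Step 1, $\mathbb E\chi_m\chi_m^*=4h^2\Phi(\omega_k)+O(M/\ell)$. Since $K_k=(I-R_k)T_k^{-1}$, we obtain
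$$\sqrt{\tau_m}\,\tilde g_{m+1,k}=-T_k^{-1}\chi_m+o(1)$$
in this seminorm, uniformly in $m$. Consequently $\mathbb E|\tilde g_{M+1,k}|^2=O(1/n)$, and
$$\mathbb E1_{\mathcal B}\,|F(\omega_k)s_{m+1}\tilde g_{m+1,k}|^2\le\big(4h^2\lambda(\omega_k)+o(1)\big)\frac{s_{m+1}^2}{\tau_m}.$$
Moreover,
$$\sum_{m<M}\frac{s_{m+1}^2}{\tau_m}\le e^{1/\Lambda}\sum_{m\le M}\frac{s_m^2}{\tau_m}\le e^{1/\Lambda}(1+\log\tau_M).$$
On $\mathcal B$, the calibration and the first balancing block add $O(\Lambda^{1/2})$ to the sum in (9). This proves the leakage bound.

Finally, a real combination of $q^{-1},\dots,q^{-p}$ is determined by its values at the $2h\ge p$ points $e^{\pm\mathrm i\omega_k}$. By (1) and compactness of $\Theta$, this gives $|\hat\theta-\theta|^2\le C\sum_k|\tilde g_{M+1,k}|^2$. ∎

**Comment.** The error decreases at the usual rate $n^{-1/2}$. No model is needed for $T$, for the noise, or for the other modules that leave node $i$.

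## 6. Optimality of the null method

**Theorem 6.1.** *Under Assumptions 1 and 2,*
$$p\lambda_*\le\liminf_{\varepsilon\to0}\frac{\mathcal L^*(\varepsilon)}{\log\varepsilon^{-2}}\le\limsup_{\varepsilon\to0}\frac{\mathcal L^*(\varepsilon)}{\log\varepsilon^{-2}}\le2\lceil p/2\rceil\lambda_* .$$
*In particular, $\mathcal L^*(\varepsilon)\sim p\lambda_*\log\varepsilon^{-2}$ when $p$ is even.*

The proof rests on two deterministic lemmas. In this section $n$ is the duration of an arbitrary experiment, and $u$ is a scalar signal supported on $\{1,\dots,n\}$ with $|u|\le1$. Constants and $O(1)$ terms never depend on $n$ or $u$. All filters are real, rational, proper and stable.

**Notations:**

- For a matrix filter $V$, $\ \Gamma_t[V]=\sum_{t'\le t}(Vu)(t')^T(Vu)(t')$.
- For matrices $P_t\ge0$, $\ \langle V,P\rangle=\sum_{t=1}^n\operatorname{tr}\big((\Gamma_t[V]-\Gamma_{t-1}[V])P_t\big)$.
- $U_t(\omega)=\sum_{t'\le t}u(t')e^{-\mathrm i\omega t'}$.
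- $\mathcal T_k$ is the $k\times k$ Toeplitz matrix with symbol $|U_n|^2$, and $D_k=\log\det(I+\mathcal T_k)$.
- $\bar v_N=He$, where $e$ is standard white noise and $H,H^{-1}$ are stable and proper. We put $W=H^{-1}T_{NN}$, so that $W^*W=S^{-1}$.
- $A_0=A_{\theta^0}$. Given an integer $m$, the filter $\Psi$ has $d$ rows. Its columns are $E_1q^{-k}/A_0^2$ for $1\le k\le p$, followed by $E_lq^{-k}/A_0^2$ for $2\le l\le d$ and $1\le k\le m$.
- $J_t=\Gamma_t[W\Psi]$.

**Lemma 6.2.**

*(a) $\Gamma_t[V]=\frac1{2\pi}\int_{-\pi}^{\pi}V^*V|U_t|^2d\omega+O(\|V\|_\circ^2)$.*

*(b) Suppose that $V^*V\ge V'^*V'$ at all frequencies, and that $P_t\ge0$ has size and total variation $O(1)$. Then $\langle V,P\rangle\ge\langle V',P\rangle-O(1)$. If $P_t$ is nonincreasing, the error depends on the filters only through their dimensions and their norms $\|\cdot\|_\circ$.*

*(c) If $P_t=(c_0I+\Gamma_t[V])^{-1}$ with a constant $c_0\ge1$, then $\langle V,P\rangle=\log\det(I+\Gamma_n[V])+O(1)$.*

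**Proof:** (a) By Parseval's identity, the integral is the Gram matrix of the complete response to $u$ truncated at $t$. The part of this response after $t$ has 1-norm at most $\|V\|_\circ$.

(b) By spectral factorization of a nonnegative rational matrix (Youla, 1961), $V^*V-V'^*V'=V''^*V''$ for a stable filter $V''$. By (a), $\Gamma_t[V]-\Gamma_t[V']-\Gamma_t[V'']=O(1)$. Sum by parts and use $\langle V'',P\rangle\ge0$. If $P_t$ is nonincreasing, summation by parts needs only the inequality $\Gamma_t[V]\ge\Gamma_t[V']-CI$ from (a).

(c) By concavity, the increment of $\log\det(c_0I+\Gamma_t)$ lies between $\operatorname{tr}((\Gamma_t-\Gamma_{t-1})P_t)$ and $\operatorname{tr}((\Gamma_t-\Gamma_{t-1})P_{t-1})$. The increments of $\Gamma_t$ are bounded, so the two sums differ by at most $C\operatorname{tr}P_0$. ∎

**Lemma 6.3.** *For every $\eta\in(0,1)$ there exist $m$ and $C$ such that, for all $n$, all $u$ as above, and all real $Z\ge1$,*
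$$\langle F\Psi,(ZI+J)^{-1}\rangle\ge(1-\eta)\lambda_*\,(D_p-p\log Z)-C.$$

**Proof:** Replacing $u$ by $u/\sqrt Z$ reduces the claim to $Z=1$, because $\log\det(I+\mathcal T_p/Z)\ge D_p-p\log Z$. For a filter $V$ with $d$ rows, put
$$\mathcal K(V)=\big\langle FV,(I+\Gamma[WV])^{-1}\big\rangle .$$
We must bound $\mathcal K(\Psi)$ from below. We shall decouple the $d$ components by a noncausal change of coordinates, and then show that the noncausality has little effect when $m$ is large. Let $\eta'>0$ be small.

*Step 1: decoupling.* Choose a scalar filter $f$ with $|f|^2=1/S_{11}$. Let $X_0(\omega)$ be the lower Cholesky factor of $S/S_{11}$. It is continuous and conjugate symmetric, and its first row is $E_1^T$. It satisfies
$$X_0^*S^{-1}X_0=|f|^2I,\qquad\operatorname{tr}(X_0^*QX_0)=\lambda|f|^2 .$$
By Fejér's theorem there is a real matrix $X=\sum_{|k|\le a}X^{(k)}q^{-k}$, with first row $E_1^T$, such that
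$$X^*S^{-1}X\le(1+\eta')|f|^2I,\qquad\operatorname{tr}(X^*QX)\ge(1-\eta')\lambda_*|f|^2.\tag{11}$$
The degree $a$ does not depend on $m$.

Take $m\ge a+p$. Put $\Psi_1=q^{-a}\Psi$. Form $\Psi_2$ by appending to $\Psi_1$ the columns $E_lq^{-k}/A_0^2$ for $2\le l\le d$ and $1\le k\le a$. Put
$$\psi=A_0^{-2}[q^{-1},\dots,q^{-p}],\qquad\Psi_3=(q^{-a}X)\otimes\psi .$$
Because the first row of $X$ is $E_1^T$, we have $\Psi_3=\Psi_2Y$ for a constant matrix $Y$. By (11) and Lemma 6.2(a), for some $c_0\ge1$,
$$Y^T(I+\Gamma_t[W\Psi_2])Y\le(1+\eta')\,I_d\otimes\Pi_t^{-1},\qquad\Pi_t=(c_0I+\Gamma_t[f\psi])^{-1}.$$
For a positive definite matrix $\mathcal J$ we have $x^T\mathcal J^{-1}x=\max_y(2x^Ty-y^T\mathcal Jy)$. Restricting $y$ to the range of $Y$ gives
$$(I+\Gamma_t[W\Psi_2])^{-1}\ge(1+\eta')^{-1}\,Y(I_d\otimes\Pi_t)Y^T .$$
Using (11) and Lemma 6.2, we conclude that
$$\begin{aligned}(1+\eta')\mathcal K(\Psi_2)&\ge\langle F\Psi_3,I_d\otimes\Pi\rangle=\langle\operatorname{vec}(q^{-a}FX)\,\psi,\Pi\rangle\\&\ge(1-\eta')\lambda_*\langle f\psi,\Pi\rangle-O(1)=(1-\eta')\lambda_*D_p-O(1).\end{aligned}\tag{12}$$
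The last equality holds because $|f/A_0^2|$ is bounded above and away from zero.

*Step 2: the appended columns.* Choose $c_1,c_2>0$ with $c_1S^{-1}\le Q\le c_2S^{-1}$. For $k=1,2$, let $P^{(k)}_t=(I+\Gamma_t[W\Psi_k])^{-1}$, and pad $P^{(1)}_t$ with zeros to the size of $P^{(2)}_t$. Then $P^{(2)}_t-P^{(1)}_t$ is nonnegative, and it has bounded variation since both terms are monotone.

The matrix $S^{-1}/|A_0|^4$ lies between two positive multiples of $I$. Hence Lemma 6.2(a,c) gives
$$\begin{aligned}\langle W\Psi_2,P^{(1)}\rangle&=D_p+(d-1)D_m+O(1),\\\langle W\Psi_2,P^{(2)}\rangle&=D_p+(d-1)D_{m+a}+O(1).\end{aligned}$$
Apply Lemma 6.2(b) with the weights $P^{(2)}-P^{(1)}$ and $P^{(1)}$:
$$\begin{aligned}\mathcal K(\Psi_2)-\mathcal K(\Psi_1)&\le c_2(d-1)(D_{m+a}-D_m)+O(1),\\\mathcal K(\Psi_1)&\ge c_1(d-1)D_m-O(1).\end{aligned}$$
Now $D_{k+1}-D_k$ is the logarithm of the order-$k$ prediction error variance for the spectrum $1+|U_n|^2$. It is therefore nonincreasing in $k$. Since $D_0=0$, it follows that $D_{m+a}-D_m\le(a/m)D_m$. Thus
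$$\mathcal K(\Psi_2)\le\Big(1+\frac{c_2a}{c_1m}\Big)\mathcal K(\Psi_1)+O(1).\tag{13}$$
Finally $\mathcal K(\Psi_1)\le\mathcal K(\Psi)$, because the delay only removes the last $a$ terms of a nonnegative sum. Combine (12) and (13), taking first $\eta'$ small and then $m$ large. ∎

**Proof of Theorem 6.1:** For the upper bound, apply Theorem 5.1 with $h=\lceil p/2\rceil$, with frequencies close to a minimizer of $\lambda$, and with $n=\lceil C\varepsilon^{-2}\rceil$.

For the lower bound, fix a small $\eta>0$ and take $m$ from Lemma 6.3. Consider any experiment of accuracy $\varepsilon$, and put $u=r_i$. No constant below depends on the experiment.

*Step 1: a prior on $\mathcal U$.* Let $\delta_1=G(\theta)-G(\theta^0)$, and let $\delta_l=\sum_{k=1}^m\beta_{lk}q^{-k}/A_0^2$ for $l\ge2$. Give the coordinates of $\vartheta=(\theta-\theta^0,\beta)$ independent densities proportional to $\cos^4(\pi x/2\alpha)$ on $[-\alpha,\alpha]$. For small $\alpha$ these networks lie in $\mathcal U$. From now on $\mathbb E$ includes the prior, and $\mathbb E_t$ is conditional on the seed and the data up to time $t$.

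By (1) and Assumption 2 there are smooth vector fields $\partial_1,\dots,\partial_p$ in $\theta$ with $\partial_kG(\theta)=q^{-k}/A_\theta^2$. Complete this list with the derivatives $\partial/\partial\beta_{lk}$. The matrix of derivatives of $\delta$ is then
$$\partial\delta=\Omega\Psi,\qquad\Omega=\operatorname{diag}(A_0^2/A_\theta^2,1,\dots,1),\qquad\|\Omega-I\|_\circ=O(\alpha).$$

*Step 2: a conditional van Trees inequality* (compare Gill and Levit, 1995). By (2),
$$H^{-1}(w_N-T_{N,:}\,r)=W\delta u+e.$$
For fixed data, this defines $e$ as a function of $\vartheta$. The posterior density $\pi_t$ is proportional to the prior density times $\exp(-\frac12\sum_{t'=1}^t|e(t')|^2)$. Define the vector $\sigma_t$ by $(\sigma_t)_k=\partial_k\log\pi_t+\operatorname{div}\partial_k$, so that
$$\sigma_t=\sigma_0+\sum_{t'=1}^t(W\Omega\Psi u)(t')^Te(t').$$
Integration by parts gives $\mathbb E_t[\varphi\sigma_t^T]=-\mathbb E_t\partial\varphi$ for every vector function $\varphi$ of these data that is smooth in $\vartheta$. This also holds for $\varphi=\sigma_t$, since the prior vanishes to fourth order on the boundary.

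Put $\mathcal I_t=\mathbb E_t\sigma_t\sigma_t^T$, and let $\mathcal J\ge\mathcal I_t$ be positive definite. Expanding $\mathbb E_t|\varphi+(\mathbb E_t\partial\varphi)\mathcal J^{-1}\sigma_t|^2\ge0$ yields
$$\mathbb E_t|\varphi|^2\ge\operatorname{tr}\big((\mathbb E_t\partial\varphi)\,\mathcal J^{-1}(\mathbb E_t\partial\varphi)^T\big).\tag{14}$$
For given data this holds for all such $\mathcal J$ at once, so $\mathcal J$ may be chosen using later data. Taking $\varphi=\sigma_t$ in the integration by parts gives, for every vector $x$,
$$x^T\mathcal I_tx=\mathbb E_t\Big[-x^T(\partial\sigma_0)x+x^T\Gamma_t[W\Omega\Psi]x-\sum_kx_k\,\zeta_{k,t}^Tx\Big],\tag{15}$$
where $\zeta_{k,t}=\sum_{t'=1}^t(W(\partial_k\Omega)\Psi u)(t')^Te(t')$.

*Step 3: a bound on $\mathcal I_t$.* Put $J_{k,t}=\Gamma_t[W(\partial_k\Omega)\Psi]$. For small $\alpha$, Lemma 6.2(a) gives
$$\Gamma_t[W\Omega\Psi]\le(1+\eta)J_t+CI,\qquad J_{k,t}\le C(I+J_t).$$
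Since $D_p\ge D_1=\log(1+\sum u^2)$, both $\log\det(I+J_t)$ and $\log\det(I+J_{k,t})$ are at most $C(1+D_p)$.

We now use the method of mixtures (de la Peña et al., 2009). Averaging $\exp(x^T\zeta_{k,t}-\frac12x^TJ_{k,t}x)$ over a standard Gaussian $x$ gives
$$\mathcal M_{k,t}=\det(I+J_{k,t})^{-1/2}\exp\big(\tfrac12\zeta_{k,t}^T(I+J_{k,t})^{-1}\zeta_{k,t}\big).$$
Given $\vartheta$, this is a martingale of mean one, because $u(t)$ is chosen before $e(t)$ occurs. Also,
$$\zeta_{k,t}^T(I+J_{k,t})^{-1}\zeta_{k,t}\le C\big(1+\log(1+\textstyle\sum_{t'\le t}u(t')^2)\big)+2\mathcal M_{k,t}.$$
By the Cauchy–Schwarz and Young inequalities, the last sum in (15) has modulus at most
$$\eta\,x^T(I+J_t)x+C|x|^2\sum_k\zeta_{k,t}^T(I+J_{k,t})^{-1}\zeta_{k,t}.$$
Hence, for all $t\le n$,
$$\mathcal I_t\le(1+2\eta)(ZI+J_t),\qquad Z=C(1+D_p)(1+Z_0)\ge1,\tag{16}$$
where $Z_0=\max_{0\le t\le n}\mathbb E_t\big[\|\partial\sigma_0\|+\sum_k\mathcal M_{k,t}\big]$. This is the maximum of a nonnegative martingale whose mean is a finite constant. Doob's inequality gives $\Pr(Z_0>x)\le C/x$, so $\mathbb E\log(1+Z_0)\le C$. Therefore
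$$p\,\mathbb E\log Z\le\eta\,\mathbb ED_p+C.\tag{17}$$

*Step 4: accuracy.* Apply (14) and (16) at time $n$ to $\varphi=\theta-\hat\theta$. For small $\alpha$, the first $p$ columns of $\partial\varphi$ stay close to a fixed invertible matrix, and the other columns vanish. The leading $p\times p$ block of $J_n$ is at most $C\mathcal T_p$. A principal block of the inverse of a positive definite matrix dominates the inverse of that block. Thus
$$\varepsilon^2\ge c\,\mathbb E\big[Z^{-1}\operatorname{tr}(I+\mathcal T_p)^{-1}\big]\ge c\,\mathbb E\exp(-\log Z-D_p/p).$$
Jensen's inequality and (17) give
$$(1+\eta)\,\mathbb ED_p\ge p\log\varepsilon^{-2}-C.\tag{18}$$

*Step 5: leakage.* Apply (14) at time $t-1$ to $\varphi=z_{\mathcal P}(t)$, with $\mathcal J=(1+2\eta)(ZI+J_t)$. By (2),
$$\partial\varphi=(F\Psi u)(t)+(F(\Omega-I)\Psi u)(t).$$
Use $|x+y|^2\ge(1-\eta)|x|^2-\eta^{-1}|y|^2$. In the second term, bound $(ZI+J_t)^{-1}$ by $(I+J_t)^{-1}$, which is known at time $t-1$, and apply Jensen's inequality. Summing over $t$ gives
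$$(1+2\eta)\mathbb E\mathcal L\ge(1-\eta)\mathbb E\langle F\Psi,(ZI+J)^{-1}\rangle-\eta^{-1}\mathbb E\langle F(\Omega-I)\Psi,(I+J)^{-1}\rangle .$$
By Lemma 6.2(b,c), the last bracket is at most $C'\alpha^2D_p+C$, uniformly in $\vartheta$, with $C'$ independent of $\alpha$. Choose $\alpha$ so that $C'\alpha^2\le\eta^2$. Lemma 6.3 and (17) then give
$$(1+2\eta)\mathbb E\mathcal L\ge\big((1-\eta)^3\lambda_*-\eta\big)\mathbb ED_p-C .$$
The supremum over $\mathcal U$ is at least the prior average. Insert (18), let $\varepsilon\to0$, and then let $\eta\to0$. ∎

**Comment.** The hidden node in (2) prevents the noise alone from revealing the module. If the whole topology and the noise structure are known, identification without excitation may be possible. Theorem 6.1 does not concern that situation.

## 7. Which resources are necessary

We now protect every node other than $i$. We allow any set $\mathcal C\subseteq\{1,\dots,L\}$ of measured nodes for which the spectrum of $\bar v_{\mathcal C}$ is nonsingular at all frequencies. An experiment has $\kappa$ *stages* if there are fixed times $0=t_0<\dots<t_\kappa=n$ such that the excitation on $(t_{k-1},t_k]$ is decided at time $t_{k-1}$. An experiment fixed in advance has one stage.

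**Theorem 7.1.** *Let Assumptions 1 and 2 hold, with $\mathcal P$ and $\mathcal C$ as above. For all sufficiently small $\varepsilon$, every experiment of accuracy $\varepsilon$ has the following properties.*

*(a) $\sup_{\mathcal U}\mathbb E\sum_tr_i(t)^2\ge c\varepsilon^{-2}$.*

*(b) If it has $\kappa$ stages, with $\kappa$ fixed, then $\sup_{\mathcal U}\mathbb E\mathcal L\ge c\varepsilon^{-2/\kappa}$.*

*(c) If an out-neighbour $l$ is not excited, and $G_{li}$ has no zero on the unit circle, then $\sup_{\mathcal U}\mathbb E\mathcal L\ge c\varepsilon^{-2}$.*

*(d) If an out-neighbour $l$ is not measured and has no path to a measured node, then $\sup_{\mathcal U}\mathbb E\mathcal L\ge c\varepsilon^{-2}$.*

**Proof:** Vary only the coefficient $b_1$. That is, take $\delta=\beta\Psi$, where now $\Psi=E_1q^{-1}/A_0$ and the scalar $\beta$ has the prior used above. Step 2 of the last proof applies with $\Omega=I$ and $W=H_{\mathcal C}^{-1}T_{\mathcal C,N}$, where $H_{\mathcal C}$ is the minimum phase spectral factor of $\bar v_{\mathcal C}$. By (15),
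$$\mathcal I_t\le Z+C\sum_{t'\le t}u(t')^2,\qquad Z=1+\max_t\mathbb E_t|\partial\sigma_0|,\qquad\mathbb E\log Z\le C.$$
Put $x_t=Z+\Gamma_t[F\Psi]$. Since $|F\Psi|$ is bounded away from zero, Lemma 6.2(a) gives $\mathcal I_t\le Cx_t$. By (14), $\varepsilon^2\ge c\,\mathbb E(1/x_n)$, and hence
$$\mathbb E\log(x_n/Z)\ge\log\varepsilon^{-2}-C.\tag{19}$$

(a) We have $x_n/Z\le1+C\sum u^2$. By (19) and Jensen's inequality, $\mathbb E\sum u^2\ge c\varepsilon^{-2}$ for some value of $\beta$. We use this value in (c) and (d).

(b) Apply (14) at time $t_{k-1}$ to each $z_{\mathcal P}(t)$ in stage $k$. The inequality of arithmetic and geometric means gives
$$\mathbb E\mathcal L\ge c\,\mathbb E\sum_{k=1}^\kappa\Big(\frac{x_{t_k}}{x_{t_{k-1}}}-1\Big)\ge c\kappa\Big(\mathbb E(x_n/Z)^{1/\kappa}-1\Big).$$
Conclude by (19) and Jensen's inequality.

(c) Index the entries of $\delta$ by their nodes, and extend $\delta$ by zeros. By (2), $(I-G)z=r+\delta u$. Rows $i$ and $l$, with $r_l=0$, give
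$$(G_{li}+\delta_l)u=z_l-(G_{l,\mathcal P}+G_{li}G_{i,\mathcal P})z_{\mathcal P}.$$
For small $\alpha$, the filter on the left is bounded away from zero on the unit circle. Thus $\sum u^2\le C\mathcal L$, and (a) applies.

(d) Here $T_{\mathcal C,l}=0$. If $l=j$, the data do not depend on $\beta$, and no experiment has small accuracy $\varepsilon$. Otherwise, add $\alpha q^{-1}$ to $\delta_l$, with $\alpha$ small enough to remain in $\mathcal U$. The data, and hence $r$, are unchanged. The deviation $z_{\mathcal P}$ changes by $\alpha T_{\mathcal P,l}q^{-1}u$, whose energy is at least $c\sum u^2$ because $Q$ is uniformly positive definite. One of the two networks therefore has expected leakage at least $c\varepsilon^{-2}$. ∎

**Comment.** Knowledge of $N$ does not exclude that an out-neighbour is a sink. So the pattern of Theorem 3.1 is the unique minimal one that permits logarithmic leakage in all networks with these out-neighbours that satisfy our assumptions. The dual method of Gevers et al. (2018) does not excite node $j$. By (c), no adaptive use of its signals improves on $\varepsilon^{-2}$ when $G_{ji}$ has no zero on the unit circle.

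## 8. The case study revisited

The quadratic factor in (5) is positive, so the numerator is smallest at $\omega=\pi$. Also $|\Delta|\le1.85$, with equality at $\omega=\pi$. Hence
$$\lambda_*=2+\frac{0.0375}{1.85^2}\approx2.011,\qquad\mathcal L^*(\varepsilon)\sim2\lambda_*\log\varepsilon^{-2}\approx4.02\log\varepsilon^{-2}.$$
The null method approaches this constant with a single sinusoid of frequency close to $\pi$. The uninformed choice $\omega_1=\pi/2$ gives the constant $2\lambda(\pi/2)\approx8.26$ in Theorem 5.1.

To leading order, each further decimal digit of $G_{34}$ thus adds about 18.5 to the optimal leakage. With fixed white noise excitation, it multiplies the leakage by 100.

In this network, node 4 has two out-neighbours and node 3 has two in-neighbours, so the two methods of Gevers et al. (2018) involve equally many transfer functions. By Theorem 7.1(c), only the signals of the out-neighbour method permit logarithmic leakage.

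## 9. Conclusions

With only local knowledge of the topology, identifying a module to accuracy $\varepsilon$ requires an excitation energy of order $\varepsilon^{-2}$ at its input node. Under Assumptions 1 and 2, all but a logarithmic amount of energy can be kept away from the other nodes. The out-neighbour method provides exactly the actuators and sensors needed for this, and no fixed number of redesigns suffices.

For an even number of parameters and bounded excitation at the input node, the optimal constant is $p\lambda_*$. For an odd number we have only located it between $p\lambda_*$ and $(p+1)\lambda_*$. The results are asymptotic, and the block lengths and thresholds of Section 5 were chosen for the proof rather than tuned for short experiments.
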